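# Approximate Capacity of the Gaussian Interference Channel with a Broadcasting Relay: A Diophantine Gap Bound for All Channel Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the real scalar two-user Gaussian interference channel with a relay that listens in band and transmits over one common and two private digital links. The model includes the degraded broadcasting relay of Zhou and Yu, whose gap to capacity grows as $\frac12\log\rho$ with the strength $\rho$ of the transmitter-to-relay links relative to the cross links. For all gains and link capacities, the capacity region is shown to lie within $15+\min\{\frac18\log\omega,\,10\lceil\kappa\rceil\}$ bits per user of an explicit outer bound. Here $\omega\le1+\rho$ measures the imbalance between the users at the relay, and $\kappa$ measures how well one cross ratio of the gains is approximated by fractions. For each cross ratio other than $0$ and $1$, the worst-case gap to this outer bound has order $\kappa$, up to an additive constant depending on the ratio. It is therefore bounded exactly when that ratio is irrational and not a Liouville number.

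## I. Introduction

A relay between two cells hears a mixture of both transmissions, and a description of this mixture can help both receivers. When the relay hears a transmitter much better than the interfered receiver does, however, a fine description also delivers new interference. A broadcast description cannot be tailored to one receiver to avoid this. This paper studies the resulting tradeoff without restricting the strength of the relay.

### A. Related Work

Without a relay, the Han–Kobayashi scheme [2] is within half a bit of capacity per real dimension [3]. The closest published result with a relay is that of Zhou and Yu [1]. For independent or degraded broadcasting relay links, they show that generalized hash-and-forward is within

$$
\frac12\log\Big(2+\frac{\rho+\sqrt{\rho^2+16\rho+16}}2\Big),\qquad \rho=\max\Big\{\frac{g_1^2}{h_{12}^2},\frac{g_2^2}{h_{21}^2}\Big\},\tag{1}
$$

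bits of capacity. They leave the regime of unbounded $\rho$ open.

Razaghi et al. [4] obtain a constant gap for a shared link of sufficiently small rate. Related models with constant-gap results have conferencing receivers [5], a relay that hears only one source [6], or, for the symmetric sum rate, a fully out-of-band relay [7]. Kang et al. [8] find the capacity region of a class of injective deterministic channels with a shared link.

Arithmetic properties of the gains are known to matter in other networks. Etkin and Ordentlich [9] use additive combinatorics to prove a loss of degrees of freedom at rational gains with three or more users. The constant-gap results of [10], [11] exclude an outage set of gains.

Several tools below are borrowed. The converse extends the genie arguments of [12], [13]. The relay combines hash-and-forward [14], linear hashing of a sum [15], and rounding of a Gaussian superposition [16]. Its analysis uses the collision argument behind the leftover hash lemma [17]. The lower bound on the gap rests on a sum-difference inequality of Tao [18].

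### B. Main Contributions

*1) A gap bound for all gains.* Theorem 3 needs neither a weak-relay assumption nor an outage set. In the worst case it reduces the growth in (1) from $\frac12\log\rho$ to $\frac18\log\rho$. For every fixed irrational, non-Liouville cross ratio, it removes the growth altogether.

*2) Sharp dependence on the cross ratio.* Theorem 4 gives a lower bound of matching order on the worst-case gap for each cross ratio other than $0$ and $1$. At such a ratio $p/q$ in lowest terms, this gap grows linearly with the common-link capacity, with slope of order $1/\log(|p|+|q|)$.

*3) Incremental linear hashing.* The relay hashes its observation at three resolutions, using $m$ randomly scaled quantizers at each. An additional quantizer costs at most ten bits. It recovers up to $\log(|p|+|q|)$ bits of the loss caused by a nearby fraction $p/q$.

The improvement concerns the dependence on the gains. For moderate $\rho$, (1) is numerically smaller than the additive constant of 15 bits.

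### C. Organization of This Paper

Section II gives the model, the two bounds, and the gap between them. Section III uses a single shared link to prove that the order of the gap is sharp. Section IV concludes, and the appendix contains the longer calculations.

## II. Gaussian Relay-Interference Channel: General Case

### A. Channel Model and Definitions

The channel is

$$
Y_1=h_{11}X_1+h_{21}X_2+Z_1,\quad Y_2=h_{12}X_1+h_{22}X_2+Z_2,\quad Y_R=g_1X_1+g_2X_2+Z_R,
$$

with real gains, unit average power constraints, and independent standard Gaussian noises. The relay maps $Y_R^n$ to messages $V_0,V_1,V_2$, where $V_c$ takes at most $2^{n\mathsf C_c+o(n)}$ values. Receiver $i$ decodes from $O_i=(Y_i^n,V_0,V_i)$. The capacity region is $\mathcal C$, and logarithms are to base 2.

Put

$$
\nu_1=1+\frac{g_1^2}{1+h_{12}^2},\qquad \nu_2=1+\frac{g_2^2}{1+h_{21}^2},
$$

and number the users so that $\nu_1\ge\nu_2$. The *imbalance* and the *cross ratio* are

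$$
\omega=\frac{\nu_1}{\nu_2}\le1+\rho,\qquad \lambda=\frac{g_2h_{11}}{g_1h_{21}},
$$

with $\lambda=0$ if $g_1h_{21}=0$. For $L\ge0$ define

$$
\kappa(\lambda,L)=\sup_{p/q\in\mathbb Q\setminus\{0,1\}}\frac{\min\{L,\ \log^+(1/|q\lambda-p|)\}}{\log(|p|+|q|)}.\tag{2}
$$

Fractions are in lowest terms, $\log^+=\max\{\log,0\}$, and $1/0=\infty$. Thus $0\le\kappa\le L$. For $w=(p,q)$ write $\|w\|=|p|+|q|$.

The bounds use four resolution levels,

$$
\sigma_0=\infty,\qquad\sigma_1=\sqrt{\nu_1},\qquad\sigma_2=\sqrt{\nu_2},\qquad\sigma_3=1.
$$

A *signal* is a linear combination of the inputs plus standard Gaussian noise. With $\xi_i=g_iX_i$, and a fresh noise at each occurrence of $N$, let

$$
S_1=h_{12}X_1+N,\quad S_2=h_{21}X_2+N,\quad G_{i,l}=\frac{\xi_i}{\sigma_l}+N,\quad K_l=\frac{\xi_1+\xi_2}{\sigma_l}+N.
$$

Let $J(\mathcal A|\mathcal B)$ denote $I(X_1X_2;\mathcal A|\mathcal B)$ for independent standard Gaussian inputs. For a list of signals with coefficient vectors $c_s\in\mathbb R^2$,

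$$
J(\mathcal A)=\tfrac12\log\Big(1+\sum_s|c_s|^2+\sum_{s<s'}\det(c_s,c_{s'})^2\Big).\tag{3}
$$

Conditional values follow from the chain rule. Conditioning on $X_j$ sets the $j$th coefficients to zero.

An *allocation* consists of nonincreasing functions $r_c:\{0,1,2,3\}\to[0,\mathsf C_c]$ with $r_c(3)=0$, for $c=0,1,2$. The number $r_c(k)$ is the rate that link $c$ spends on levels beyond $k$. Write

$$
s_i=r_0+r_i,\qquad \beta(k,l)=r_0(k)+r_0(l)+r_1(k)+r_2(k).
$$

For $\{i,j\}=\{1,2\}$ and $k,l\in\{0,1,2,3\}$, define

$$
\begin{aligned}
d_i&=\min_k\,[J(Y_iK_k|X_j)+s_i(k)],\\
f_i&=\min_k\,[J(Y_iK_k)+s_i(k)],\\
a_i&=\min_k\,[J(Y_iK_k|S_iX_j)+r_i(k)+s_j(k)]-s_j(i),\\
b_i'(k,l)&=J(Y_iG_{i,k}K_l|S_i)+s_j(k)+s_i(l),\\
b_i''(k,l)&=J(Y_iG_{i,k}G_{j,l}|S_i)+\beta(k,l),\\
b_i&=\min\big\{\min_{k,l}b_i'(k,l),\ \min_{k\le l}b_i''(k,l)\big\},\qquad e_i=b_i-s_j(i).
\end{aligned}
$$

Let $\mathcal R$ be the set of $(R_1,R_2)\in\mathbb R^2$ such that, for some allocation and both choices of $(i,j)$,

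$$
\begin{aligned}
R_i&\le d_i, & R_1+R_2&\le a_i+f_j,\\
R_1+R_2&\le e_1+e_2,\qquad & 2R_i+R_j&\le a_i+f_i+e_j.
\end{aligned}\tag{4}
$$

Membership in $\mathcal R$ is a linear feasibility problem. Adding $\gamma$ to all eight terms $a_i,d_i,e_i,f_i$ translates $\mathcal R$ by $(\gamma,\gamma)$.

### B. Outer Bound and Achievable Rate Region

**Theorem 1 (Outer Bound).** For all gains and link capacities,

$$
\mathcal C\subseteq\overline{\mathcal C}:=\big(\mathcal R+(1.8,1.8)\big)\cap\mathbb R_+^2.
$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Achievable Rate Region).** Let $m\ge1$ be an integer, $\gamma_m=13.2+10(m-1)$, and $L=\min\{\mathsf C_0,\frac12\log\omega\}$. Put $\zeta=0$ if $m\ge1+\kappa(\lambda,L)$, and $\zeta=\frac18\log\omega$ otherwise. For every $(R_1,R_2)\in\mathcal R$,

$$
\big((R_1-\gamma_m-\zeta)^+,\ (R_2-\gamma_m-\zeta)^+\big)\in\mathcal C.
$$

*Proof.* Fix an allocation. Treat $n$ channel uses as one symbol, with i.i.d. standard Gaussian inputs.

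*Quantization.* For each level $l\in\{1,2,3\}$ and time $t$, use $m$ quantizers. Each has its own scale $\theta$, uniform on $[\frac12,1]$, and dithers $u_R,u_1,u_2$, uniform on $[0,1)$. All of these are independent. Each quantizer defines three integers,

$$
\lfloor\theta Y_{R,t}/\sigma_l+u_R\rfloor,\qquad\lfloor\theta\xi_{1,t}/\sigma_l+u_1\rfloor,\qquad\lfloor\theta\xi_{2,t}/\sigma_l+u_2\rfloor.
$$

Collect these into vectors $Q^R,Q^1,Q^2\in\mathbb Z^{3mn}$. For any such vector $Q$, let $Q_{\le l}$ contain its entries of level at most $l$.

*Relaying.* Put $v_{cl}=r_c(l-1)-r_c(l)$. Whenever $v_{cl}>0$, choose a prime $P_{cl}\in[2^{nv_{cl}-1},2^{nv_{cl}}]$, which exists for large $n$, and an independent uniform vector $A_{cl}$ modulo $P_{cl}$. Define the additive maps

$$
\Phi_c(Q)=\big(\langle A_{cl},Q_{\le l}\rangle\bmod P_{cl}\big)_l.
$$

The relay sends $V_c=\Phi_c(Q^R)$, whose rate is at most $r_c(0)\le\mathsf C_c$.

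*Encoding and decoding.* Apply the Han–Kobayashi scheme with auxiliary variables

$$
W_i=(S_i,U_i),\qquad U_i=\big(\Phi_0(Q^i),\Phi_j(Q^i)\big).
$$

Thus the common layer of user $i$ includes its contribution to the hashes sent to receiver $j$. By [19] (see also [20, Theorem 6.4]), every nonnegative pair satisfying (4) is achievable when $a_i,d_i,e_i,f_i$ are replaced by $1/n$ times

$$
I(X_i;O_i|W_1W_2),\quad I(X_i;O_i|W_j),\quad I(X_iW_j;O_i|W_i),\quad I(X_iW_j;O_i).\tag{5}
$$

Let $\Theta$ collect the scales, dithers, and hash vectors. The terms (5) may be averaged over $\Theta$. Indeed, by the law of large numbers, a finite list of realizations approximates all eight averages. Concatenating the corresponding blocks gives a fixed memoryless channel.

Appendix C shows that the normalized averages are at least $a_i,d_i,e_i,f_i$, respectively, minus $\gamma_m+o(1)$, except that $e_1$ loses a further $2\zeta$. The term $e_1$ occurs only in constraints whose rate coefficients sum to at least two. This proves the theorem when both reduced rates are nonnegative.

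If only user $i$ has a positive reduced rate, silence user $j$. Compress-and-forward with unit quantization noise [20, Ch. 16] achieves

$$
\min\big\{\tfrac12\log(1+h_{ii}^2+g_i^2/2),\ \tfrac12\log(1+h_{ii}^2)+\mathsf C_0+\mathsf C_i-\tfrac12\big\}\ge d_i-\tfrac12,
$$

which suffices. ∎

### C. Gap to Capacity for All Channel Gains

The *gap* $\delta$ of a channel is the least nonnegative number such that $((R_1-\delta)^+,(R_2-\delta)^+)\in\mathcal C$ for all $(R_1,R_2)\in\overline{\mathcal C}$.

**Theorem 3 (Gap for All Gains).** For all real gains and all $\mathsf C_0,\mathsf C_1,\mathsf C_2\ge0$,

$$
\delta\le15+\min\Big\{\tfrac18\log\omega,\ 10\lceil\kappa(\lambda,L)\rceil\Big\},\qquad L=\min\{\mathsf C_0,\tfrac12\log\omega\}.
$$

*Proof.* Theorems 1 and 2 give $\delta\le15+10(m-1)+\zeta$. Take $m=1$ and $m=1+\lceil\kappa(\lambda,L)\rceil$. ∎

In particular, $\delta\le15$ if $\mathsf C_0=0$, if $\nu_1=\nu_2$, or if $\lambda\in\{0,1\}$.

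### D. Degraded Broadcasting Relay

A degraded broadcasting relay with capacities $c_1\le c_2$ corresponds to $(\mathsf C_0,\mathsf C_1,\mathsf C_2)=(c_1,0,c_2-c_1)$. The case $c_2\le c_1$ is symmetric.

This remains true if the weaker message is an arbitrary function of the stronger one. To see this, cut each preimage into as few groups as possible of size at most $\lceil2^{n(c_2-c_1)}\rceil$. There are at most $2^{nc_1+1}$ groups, and the group index serves as $V_0$.

**Corollary 1.** For every degraded broadcasting relay, $\delta\le15+\frac18\log(1+\rho)$. If an integer $\mu\ge0$ satisfies $|q\lambda-p|\ge(|p|+|q|)^{-\mu}$ for all fractions $p/q\ne0,1$, then $\delta\le15+10\mu$, whatever the value of $\rho$ and the link capacities.

*Proof.* Use $\omega\le1+\rho$ and $\kappa\le\mu$ in Theorem 3. ∎

For example, $\lambda=(1+\sqrt5)/2$ admits $\mu=1$, since $|q\lambda-p|\,|q/\lambda+p|=|p^2-pq-q^2|\ge1$.

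### E. Generalized Degrees of Freedom

**Corollary 2.** Consider a sequence of channels indexed by $\mathsf{SNR}\to\infty$, with $\mathsf C_0=O(\log\mathsf{SNR})$. If the cross ratios have no subsequential limit in $\mathbb Q\setminus\{0,1\}$, then $\delta=o(\log\mathsf{SNR})$. Hence (4) determines the generalized degrees of freedom.

*Proof.* Fix $M\ge2$. The finitely many fractions with $|p|+|q|\le M$ eventually contribute a bounded amount to (2). The others contribute at most $\mathsf C_0/\log M$. Divide by $\log\mathsf{SNR}$, take the upper limit, and let $M\to\infty$. ∎

## III. Gaussian Relay-Interference Channel with a Single Shared Link

### A. A Matching Lower Bound on the Gap

Let $\Gamma(\lambda,L)$ be the supremum of $\delta$ over all channels with cross ratio $\lambda$ and $\mathsf C_0\le L$.

**Theorem 4.** There is an absolute constant $c>0$ such that, for every real $\lambda\ne0,1$ and every $L\ge0$,

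$$
c\,\kappa(\lambda,L)-c_\lambda\le\Gamma(\lambda,L)\le10\,\kappa(\lambda,L)+25.
$$

Here $c_\lambda$ depends only on $\lambda$ and is bounded on compact subsets of $\mathbb R\setminus\{0,1\}$. The lower bound holds already for channels with $\mathsf C_1=\mathsf C_2=0$.

The proof uses the following result.

**Lemma 1 (Tao).** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $B,C$ be random vectors in $\mathbb Z^n$, and let $(B,C,W)$ have any finitely supported joint law. For every reduced fraction $p/q\ne0,1$,

$$
H(pB+qC|W)\le\Big(2-\frac{c_0}{\log(|p|+|q|)}\Big)\max\{H(B|W),H(C|W),H(B+C|W)\}.
$$

*Proof.* For $n=1$ and constant $W$, this is [18, Theorem 1.3(i) and Example 1.2]. In general, concatenate $\lfloor M\Pr[W=z]\rfloor$ independent samples of $(B,C)$ given $W=z$, for every $z$. Map the resulting vectors to $\mathbb Z$ by a linear functional that is injective on the finite supports of the four combinations involved. Apply the scalar case, divide by $M$, and let $M\to\infty$. ∎

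*Proof of Theorem 4.* The upper bound follows from Theorem 3. For the lower bound, fix $w=(p,q)$ as in (2) and put

$$
\tau=\min\{L,\log^+(1/|q\lambda-p|)\},\qquad T=2^\tau.
$$

It suffices to find a channel with $\delta\ge c\tau/\log\|w\|-O(1)$. Here and below, $O(1)$ depends only on upper bounds for $|\lambda|$, $1/|\lambda|$, and $1/|\lambda-1|$. The symbols $\lesssim,\gtrsim$ denote inequalities up to such an *additive* term. We may assume $\tau\ge1$, so that $|\lambda-p/q|\le1/T$. Take

$$
h_{11}=\lambda T^2,\quad h_{22}=g_1=T^2,\quad h_{12}=h_{21}=g_2=T,\quad \mathsf C_0=\tau/2,\quad\mathsf C_1=\mathsf C_2=0.\tag{6}
$$

Then $\nu_1>\nu_2$, $\nu_2\le2$, and the cross ratio is $\lambda$.

*(i) A point of the outer bound.* Choose $r_0(0)=r_0(1)=\tau/2$ and $r_0(2)=0$. By (3), for $l\in\{2,3\}$:

- $J(Y_i),\,J(Y_i|X_j)\gtrsim2\tau$ and $J(Y_iK_l)\gtrsim3\tau$;
- $J(Y_i|S_i),\,J(Y_i|S_iX_j)\gtrsim\tau$;
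- $J(Y_1U|S_1)\gtrsim2\tau$ for $U\in\{K_l,G_{1,l},G_{2,l}\}$;
- $J(Y_2U|S_2)\gtrsim2\tau$ for $U\in\{K_l,G_{1,l}\}$.

Hence $b_1\gtrsim2\tau$ and $b_2\gtrsim3\tau/2$, and

$$
d_i\gtrsim2\tau,\quad f_i\gtrsim5\tau/2,\quad e_i\gtrsim3\tau/2,\quad a_1\gtrsim\tau/2,\quad a_2\gtrsim\tau.
$$

Substitution in (4) shows that $(\tau-c',2\tau-c')\in\mathcal R$ for some $0\le c'=O(1)$.

Put $\eta=\delta+c'$. If $\eta\ge\tau$, we are done. Otherwise there are reliable codes with rates tending to $(\tau-\eta,2\tau-\eta)$.

*(ii) Consequences of decoding.* For such codes, round the codewords coordinatewise:

$$
A=\lfloor TX_1\rfloor,\quad B=\lfloor T^2X_1\rfloor,\quad C=\lfloor TX_2\rfloor,\quad W=(A,V_0).
$$

These variables have finite support. In the rest of this proof, information quantities are divided by $n$. Estimates based on rounding errors or powers use Lemma 2 of Appendix B.

Fano's inequality gives $R_i\lesssim I(X_i;Y_iY_R|X_j)$. Also $I(X_1;Y_1Y_R|X_2B)\lesssim0$ and $I(X_2;Y_2Y_R|X_1C)\lesssim\tau$. Hence $H(B),H(C)\gtrsim\tau-\eta$, and by independence

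$$
H(B,C)\gtrsim2\tau-2\eta.\tag{7}
$$

Since $H(A|Y_2X_2)\lesssim0$, decoding at receiver 2 gives

$$
I(X_1;W|X_2)\lesssim I(X_1X_2;Y_2V_0)-I(X_2;Y_2V_0)\lesssim\tau/2+\eta.
$$

The left side bounds both $H(A)$ and $I(B;W|C)$. For the latter, $I(B;W|C)\le I(X_1;WX_2|C)=I(X_1;W|X_2)$. Therefore

$$
H(A),\ I(B;W|C)\lesssim\tau/2+\eta.\tag{8}
$$

Receiver 1 can decode $X_1$ and subtract it, so $H(B,C|Y_1V_0)\lesssim0$. The vector $Y_1-\lambda TA$ has power $O(T^2)$, and

$$
Y_1-(pB+qC)/q-(\lambda-p/q)TA
$$

has power $O(1)$. Thus $I(B,C;Y_1|W)\lesssim\tau$ and $I(B,C;Y_1|W,pB+qC)\lesssim0$. It follows that

$$
H(B,C|W)\lesssim\tau,\qquad H(B,C|W)\lesssim H(pB+qC|W).
$$

By (8), $H(W)\lesssim\tau+\eta$. Together with (7), these estimates give

$$
I(B,C;W)\gtrsim\tau-2\eta,\qquad H(pB+qC|W)\gtrsim\tau-3\eta.\tag{9}
$$

*(iii) Three small projections.* By (9), $H(A)\ge I(B,C;W)-H(V_0)\gtrsim\tau/2-2\eta$. Since $A$ and $B$ are functions of message 1,

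$$
H(B|W)\lesssim R_1-H(A)\lesssim\tau/2+\eta.
$$

Next, $H(C)\lesssim\tau$, so (8) and (9) give

$$
H(C|W)=H(C)-I(B,C;W)+I(B;W|C)\lesssim\tau/2+3\eta.
$$

Finally, $H(B+C|A)\lesssim\tau$, and $I(B,C;V_0|A,B+C)\le I(B,C;Y_R|A,B+C)\lesssim0$. Hence

$$
H(B+C|W)\lesssim\tau-I(B,C;V_0|A)\le\tau-I(B,C;W)+H(A)\lesssim\tau/2+3\eta.
$$

Lemma 1 and (9) now yield $\tau-3\eta\lesssim(2-c_0/\log\|w\|)(\tau/2+3\eta)$. Thus $\eta\gtrsim c_0\tau/(18\log\|w\|)$. Taking the supremum over $w$ proves the theorem with $c=c_0/18$. ∎

### B. Rational, Liouville, and Diophantine Cross Ratios

**Corollary 3.** Fix a real $\lambda\ne0,1$ and let $L\to\infty$.

1. If $\lambda$ is irrational and not Liouville, $\Gamma(\lambda,L)$ is bounded.
2. If $\lambda$ is Liouville, $\Gamma(\lambda,L)$ is unbounded but is $o(L)$.
3. If $\lambda=p/q$ in lowest terms, all limit points of $\Gamma(\lambda,L)/L$ lie between $c/\log(|p|+|q|)$ and $10/\log(|p|+|q|)$.

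*Proof.* For irrational $\lambda$, boundedness of $\kappa(\lambda,L)$ is equivalent to the existence of $\mu$ as in Corollary 1. This says that $\lambda$ is not Liouville. The proof of Corollary 2 gives $\kappa=o(L)$ for every irrational $\lambda$.

For $\lambda=p/q$, that fraction contributes $L/\log(|p|+|q|)$ to (2). Every other fraction contributes at most $\log|q|$. Theorem 4 completes the proof. ∎

The loss at rational ratios is a property of the capacity region itself. In the family (6), a rational $\lambda\ne0,1$ forces a distance proportional to $\tau$ from $(\tau,2\tau)$ as $T\to\infty$. For any fixed quadratic irrational, however close to $\lambda$, that distance stays bounded.

Since $\rho=T^2$ in (6), the choice $\lambda=-1$ also shows that a term of order $\log\rho$ is necessary in the first bound of Corollary 1. Its best coefficient is not determined here.

## IV. Conclusion

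Linear hashing at three resolutions approximates the capacity region of the real scalar Gaussian interference channel with a degraded broadcasting relay for all gains. Apart from an additive constant, the gap bound depends only on the imbalance at the relay, the common-link capacity, and one cross ratio. For each ratio other than $0$ and $1$, the order of the worst-case gap to the outer bound is determined. The exact loss at rational ratios remains open.

## Appendix

### A. Proof of Theorem 1

Fix a sequence of reliable codes. All signals now have length $n$. Write $X=(X_1,X_2)$ and $F(\mathcal A|\mathcal B)=\frac1nI(X;\mathcal A|\mathcal B)$.

Couple the $K_l$ so that $K_{l-1}$ equals $(\sigma_l/\sigma_{l-1})K_l$ plus independent noise. Their noises remain independent of all others, including $Z_R$. Besides the chain rule, we use two facts.

- If $\mathcal B'$ is independent of $(\mathcal A,\mathcal B)$ given $X$, then $F(\mathcal A|\mathcal B\mathcal B')\le F(\mathcal A|\mathcal B)$. This follows from $nF(\mathcal A|\mathcal B)=I(X\mathcal B';\mathcal A|\mathcal B)$.
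- For signals with independent noises, $F(\mathcal A|\mathcal B)\le J(\mathcal A|\mathcal B)$, also when $\mathcal B$ contains an input. To see this, subtract from $\mathcal A$ the linear estimate from $\mathcal B$ designed for standard Gaussian inputs. By independence and the power constraints, the time-averaged error covariance is at most its Gaussian value. The maximum-entropy bound then applies.

Given $X_j$, we may also replace $Y_j$ by $S_i$ and interchange $G_{i,k}$ with $K_k$.

*(i) The allocation.* Define

$$
\phi_0(k)=F(V_0|K_k),\qquad\phi_i(k)=F(V_i|V_0K_k),\qquad r_c(k)=\phi_c(k)-\phi_c(3).
$$

These functions are nonincreasing. For example, $\phi_i(k)-\phi_i(k+1)=\frac1nI(V_i;K_{k+1}|V_0K_k)$. Also $r_c(0)\le\mathsf C_c+o(1)$, so along a subsequence $r$ converges to an allocation. Moreover,

$$
\phi_0(3)+\phi_i(3)\le F(Y_R|K_3)\le\tfrac12.\tag{10}
$$

*(ii) The interference.* Let $t_i=F(O_j|X_j)$. Fix $k$ and put $\mathcal B=(S_i,G_{i,k})$. We claim that

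$$
t_i\ge F(\mathcal B)+F(V_0|\mathcal BX_j)-\Lambda_k,\qquad\Lambda_k=J(G_{i,k}|S_i)+s_j(k)-s_j(i)+\tfrac12.\tag{11}
$$

With $V=(V_0,V_j)$, the chain rule gives

$$
t_i=F(\mathcal BV|X_j)-F(G_{i,k}|S_iX_jV).
$$

Since $F(\mathcal B|X_j)=F(\mathcal B)$, it suffices to bound the last term by $\Lambda_k$. For $k\le i$ this follows from $s_j(k)\ge s_j(i)$. For $k>i$,

$$
\begin{aligned}
F(K_k|S_iX_jV)&\le F(K_i|S_iX_j)+F(K_k|K_iV)\\
&\le\tfrac12+F(K_k|K_i)+F(V|K_k)-F(V|K_i)\\
&\le\tfrac12+\log(\sigma_i/\sigma_k)+s_j(k)-s_j(i).
\end{aligned}
$$

The second line uses $\operatorname{Var}(\xi_i|S_i)=\sigma_i^2-1$ for Gaussian inputs. The third uses $nF(K_k|K_i)=h(K_k)-h(K_i)$ and the coupling. Finally, $\sigma_k\ge1$ gives

$$
\log(\sigma_i/\sigma_k)\le\tfrac12\log\big(1+(\sigma_i^2-1)/\sigma_k^2\big)=J(G_{i,k}|S_i).
$$

This proves (11).

*(iii) The four terms.* Revealing $K_k$ and using (10) gives

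$$
F(O_i)\le f_i+\tfrac12,\qquad F(O_i|X_j)\le d_i+\tfrac12.\tag{12}
$$

Revealing $\mathcal B$ gives

$$
F(O_i|X_j)\le F(\mathcal B)+F(V_0|\mathcal BX_j)+\phi_i(k)+J(Y_i|\mathcal BX_j).
$$

Subtract (11) and minimize over $k$ to obtain

$$
F(O_i|X_j)-t_i\le a_i+1.\tag{13}
$$

Revealing $(\mathcal B,K_l)$ gives

$$
F(O_i)\le F(\mathcal B)+J(Y_iK_l|\mathcal B)+s_i(l)+\tfrac12,
$$

so $F(O_i)-t_i\le b_i'(k,l)+1$.

For $l\ge k$, revealing $(\mathcal B,G_{j,l})$ instead gives

$$
F(O_i)\le F(\mathcal B)+J(Y_iG_{j,l}|\mathcal B)+F(V_0|\mathcal BG_{j,l})+F(V_i|V_0\mathcal BG_{j,l}).
$$

The last term is at most $J(K_k|G_{i,k}G_{j,l})+\phi_i(k)\le\frac12\log3+\phi_i(k)$. The inputs are independent given $(\mathcal B,G_{j,l})$, so

$$
\begin{aligned}
F(V_0|\mathcal BG_{j,l})-F(V_0|\mathcal BX_j)&=\tfrac1nI(X_j;V_0|\mathcal BG_{j,l})\\
&\le F(V_0|X_iG_{j,l})\le\phi_0(l).
\end{aligned}
$$

With (10) and (11), this yields $F(O_i)-t_i\le b_i''(k,l)+1+\frac12\log3$. Therefore

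$$
F(O_i)-t_i\le e_i+1.8.\tag{14}
$$

*(iv) The rate constraints.* Up to $o(1)$, Fano's inequality gives $R_i\le F(O_i|X_j)$ and $R_i\le F(O_i)-t_j$. Hence, again up to $o(1)$,

$$
\begin{aligned}
R_1+R_2&\le[F(O_i|X_j)-t_i]+F(O_j),\\
R_1+R_2&\le[F(O_1)-t_1]+[F(O_2)-t_2],\\
2R_i+R_j&\le[F(O_i|X_j)-t_i]+F(O_i)+[F(O_j)-t_j].
\end{aligned}
$$

Insert (12)–(14) and pass to the limit. ∎

### B. Useful Inequalities

**Lemma 2.** (a) If $U\in\mathbb Z^n$ can be estimated from $W$ with mean squared error at most $s^2$ per coordinate, then

$$
H(U|W)\le\tfrac n2\log\big(2\pi e(s^2+\tfrac1{12})\big).
$$

(b) Let $Y=Y'+Z\in\mathbb R^n$, with standard Gaussian $Z$ independent of $(Y',U,W)$. If $Y$ can be estimated from $W$ with mean squared error at most $s^2$ per coordinate, then $I(U;Y|W)\le n\log s$.

*Proof.* Both follow from the Gaussian maximum-entropy bound. For (a), first add independent uniform noise on $[-\frac12,\frac12]^n$. ∎

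**Lemma 3.** Let $\theta,u_1,u_2$ be as in Section II-B. For real $z_i,z_i'$, put $y_i=z_i-z_i'$ and $\Delta_i=\lfloor\theta z_i+u_i\rfloor-\lfloor\theta z_i'+u_i\rfloor$.

(a) We have

$$
\Pr[\Delta_i=0]\le e^{-y_i^2/2},\quad\Pr[\Delta_1=\Delta_2=0]\le e^{-(y_1^2+y_2^2)/2},\quad\Pr[\Delta_1+\Delta_2=0]\le e^{-(y_1+y_2)^2/4}.
$$

(b) Let $w=(p,q)$ have coprime nonzero entries. The event $\{p\Delta_1+q\Delta_2=0,\ (\Delta_1,\Delta_2)\ne0\}$ has probability at most $5/\|w\|$. It is impossible unless $|py_1+qy_2|<2\|w\|$.

*Proof.* Given $\theta$, the $\Delta_i$ are independent, with $\Pr[\Delta_i=z|\theta]=(1-|\theta y_i-z|)^+$. Each has mean $\theta y_i$ and range of length at most one. Hoeffding's inequality and $\theta\ge\frac12$ give (a). The last assertion of (b) follows from $|\Delta_i-\theta y_i|<1$.

Let $M=\max\{|p|,|q|\}$. The probability bound in (b) is trivial for $M\le2$. Otherwise, the event forces a specified $\Delta_i$ to be a nonzero multiple of $M$. Put $y=|y_i|$, which we may assume positive. The probability is at most

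$$
\sum_{z\ge1}\mathbb E(1-|\theta y-zM|)^+.
$$

Each term is at most $2/y$, the density of $\theta y$. A nonzero term requires $zM<y+1$, so there are at most $y/(M-1)$ such terms. The sum is therefore at most $2/(M-1)\le5/(2M-1)\le5/\|w\|$. ∎

**Lemma 4.** Let the inputs be standard Gaussian. Let $\Omega'$ consist of $Y_1$, $S_1$, and further signals that each involve only one input. For $\sigma\ge1$, define

$$
\psi(z_1,z_2)=\tfrac12\log\big(1+\operatorname{Var}(z_1\xi_1+z_2\xi_2|\Omega')/\sigma^2\big).
$$

For nonzero integers $p,q$, and either ordering of $\nu_1,\nu_2$,

$$
\psi(1,0)-\psi(p,q)\le\min\Big\{\tfrac12\log^+\frac{\nu_1}{\nu_2},\ \log^+\frac1{|q\lambda-p|}\Big\}.
$$

*Proof.* The conditional precision matrix of the inputs is $\operatorname{diag}(\alpha_1,\alpha_2)+hh^T$, where $h=(h_{11},h_{21})^T$, $\alpha_1\ge1+h_{12}^2$, and $\alpha_2\ge1$. Inverting it shows that $\operatorname{Var}(p\xi_1+q\xi_2|\Omega')$ is a fixed positive multiple of

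$$
\mathsf V(p,q)=\alpha_2g_1^2p^2+\alpha_1g_2^2q^2+(pg_1h_{21}-qg_2h_{11})^2.
$$

If $g_1h_{21}=0$, then $\mathsf V(p,q)\ge\mathsf V(1,0)$ and both bounds hold. Otherwise $\mathsf V(p,q)\ge\min\{1,|q\lambda-p|^2\}\mathsf V(1,0)$, which gives the second bound.

For the first, put $\vartheta=(\nu_2-1)/(\nu_1-1)$. Then $\alpha_1g_2^2\ge\vartheta g_1^2h_{21}^2$, so $\mathsf V(p,q)\ge\min\{1,\vartheta\}\mathsf V(1,0)$. This settles $\vartheta\ge1$.

If $\vartheta<1$, let $z=\operatorname{Var}(\xi_1|\Omega')/\sigma^2\le\nu_1-1$. The ratio $(1+z)/(1+\vartheta z)$ increases with $z$, so it is at most $\nu_1/\nu_2$. ∎

### C. Completion of the Proof of Theorem 2

All information quantities are now conditioned on $\Theta$. The notation $F$ is as in Appendix A, with i.i.d. standard Gaussian inputs.

*(i) Cost of rounding.* Write $\lfloor y+u\rfloor=y+u-\frac12+\epsilon$. The errors $\epsilon$ are uniform on $[-\frac12,\frac12]$. They are independent of one another and of the inputs, noises, and scales.

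Let $E=Q^R-Q^1-Q^2$. Each entry of $E$ differs from a function of the dithers by $\theta Z_{R,t}/\sigma_l+\epsilon_R-\epsilon_1-\epsilon_2$. This has mean square at most $\frac7{12}+\frac14$. Lemma 2(a) gives less than two bits per entry, so $H(E)\le6mn$.

Define the idealized output

$$
O_i^*=(Y_i,V_0^*,V_i^*),\qquad V_c^*=\Phi_c(Q^1)+\Phi_c(Q^2).
$$

It is a function of $(O_i,E)$. Each term of (5) is therefore at least the corresponding term for $O_i^*$, minus $6mn$.

The pair $(X_i,W_j)$ determines $V_0^*$ and $V_i^*$. Also $Y_i-h_{ii}X_i-S_j$ has variance two per coordinate. Hence $I(X_j;O_i^*|X_iW_j)\le n/2$, with or without further conditioning on $W_i$. By the chain rule and the independence of the users, the normalized terms (5) are at least

$$
F(O_i^*|W_iX_j),\quad F(O_i^*|X_j),\quad F(O_i^*|W_i),\quad F(O_i^*),\tag{15}
$$

respectively, minus $6m+\frac12$.

*(ii) Cost of the common layer.* At a fixed time, $Q^i_{\le i}$ has at most $2m$ entries. All are nondecreasing functions of $\xi_{i,t}$, so their sum determines them. Since $\operatorname{Var}(\xi_i|S_i)\le\sigma_l^2$ for $l\le i$, this sum can be estimated from $(S_i,\Theta)$ with mean squared error at most

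$$
\mathbb E(\theta_1+\dots+\theta_{2m})^2+\frac{2m}{12}=\frac{9m^2}4+\frac{5m}{24}.
$$

Its conditional entropy is thus at most $\log m+2.75$. The hashes in $U_i$ at levels beyond $i$ have rate at most $s_j(i)$. Consequently

$$
F(U_i|S_iX_j)=F(U_i|S_i)\le s_j(i)+\log m+2.75.\tag{16}
$$

We will prove that, up to $o(1)$,

$$
F(O_i^*)\ge f_i,\qquad F(O_i^*|X_j)\ge d_i,\qquad F(O_i^*U_i|S_iX_j)\ge a_i+s_j(i),\tag{17}
$$

$$
F(O_i^*U_i|S_i)\ge b_i-\log(3\cdot5^m)-2\zeta\,\mathbf 1\{i=1\}.\tag{18}
$$

Together with (15) and (16), these give the required estimates, because

$$
6m+\tfrac12+\log m+2.75+\log(3\cdot5^m)\le\gamma_m.
$$

We treat receiver 1 first.

*(iii) Collision probabilities.* Each left side in (17) and (18) equals a Gaussian term for $Y_1$ plus $\frac1nH(\mathcal M|\Omega)$. Here $\mathcal M$ is the relevant list of hashes, and $\Omega$ consists of $Y_1$ and the conditioning variables.

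Draw a conditionally independent copy $X'$ of $X$ given $\Omega$, and compute $\mathcal M'$ from it using the same $\Theta$. Jensen's inequality gives

$$
H(\mathcal M|\Omega)\ge-\log\Pr[\mathcal M=\mathcal M'].\tag{19}
$$

The differences $X_t-X_t'$ are i.i.d. centered Gaussian vectors, with twice the conditional covariance of $X_t$. For any list $\mathcal A$ of fresh signals with coefficient vectors $c_s$, Gaussian integration gives

$$
\mathbb E\exp\Big(-\frac14\sum_s\langle c_s,X_t-X_t'\rangle^2\Big)=2^{-J(\mathcal A|\Omega)}.\tag{20}
$$

Let $x_{i,t}=\xi_{i,t}-\xi'_{i,t}$ and $\Delta^i=Q^i-(Q^i)'$. The probability that some $|x_{i,t}|>n$ decays faster than every exponential in $n$, so this event may be discarded.

On its complement, the entries of $\Delta^i$ have magnitude at most $n+1$. The primes are exponentially large. Thus, for large $n$, reduction modulo a prime preserves the rank of $[\Delta^1_{\le l},\Delta^2_{\le l}]$. It also preserves whether either column, or their sum, vanishes.

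A uniform vector modulo $P$ annihilates a family of rank $\varrho$ with probability $P^{-\varrho}$. Given $\Delta^1,\Delta^2$, a collision therefore has probability at most a constant times $2^{-n\mathsf E}$. The *hash exponent* $\mathsf E$ is the sum of the rates $v_{cl}$ weighted by these ranks.

To prove (17), let $k$ be the largest level with $\Delta^1_{\le k}+\Delta^2_{\le k}=0$, where level 0 is vacuous. By Lemma 3(a) and (20), a given $k$ has probability at most $2^{-nJ(K_k|\Omega)}$.

The hash exponent is $s_1(k)$ in the first two cases. In the third, $\Delta^2=0$ and the exponent is $r_1(k)+s_2(k)$. Summing over $k$ in (19) proves (17).

*(iv) Classification of collisions for (18).* Now $\Omega=(Y_1,S_1)$. A collision means

$$
\Phi_0(\Delta^1)=\Phi_0(\Delta^2)=0,\qquad\Phi_1(\Delta^1+\Delta^2)=0,\qquad\Phi_2(\Delta^1)=0.
$$

Let $k\le l$ be the largest levels up to which the two-column difference matrix has rank zero and rank at most one, respectively. If $k<l$, there is a primitive integer vector $w=(p,q)$, unique up to sign, with

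$$
p\Delta^1_{\le l}+q\Delta^2_{\le l}=0.
$$

Its entries have magnitude at most $n+1$. There are thus only $O(n^2)$ types $(k,l,w)$.

Let $\pi$ be the probability that, at one time instant, both differences vanish up to level $k$ and, if $k<l$, satisfy this relation up to level $l$. The type has probability at most $\pi^n$. By (19), it suffices to bound

$$
J(Y_1|S_1)-\log\pi+\mathsf E\tag{21}
$$

from below by the right side of (18), for every type.

Let $D_k$ be the pair of signals $\sqrt2\,\xi_i/\sigma_k+N$, $i=1,2$. Both $K_k$ and $(G_{1,k},G_{2,k})$ are degraded versions of $D_k$. Quantizers at different levels are independent given $(X,X')$, so Lemma 3(a) and (20) give the following bounds.

| Type | $\mathsf E$ | Lower bound on $-\log\pi$ | Lower bound on (21) |
|---|---|---|---|
| $k=l$ | $\beta(k,k)$ | $J(D_k\mid\Omega)$ | $b_1''(k,k)$ |
| $w=(1,0)$ | $s_1(k)+s_2(l)$ | $J(D_kG_{1,l}\mid\Omega)$ | $b_1'(l,k)$ |
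| $w=(1,1)$ | $s_2(k)+s_1(l)$ | $J(D_kK_l\mid\Omega)$ | $b_1'(k,l)$ |
| $w=(0,1)$ | $\beta(k,l)$ | $J(D_kG_{2,l}\mid\Omega)$ | $b_1''(k,l)$ |

Each entry of the last column is at least $b_1$.

*(v) The remaining directions.* Suppose that $p/q\in\mathbb Q\setminus\{0,1\}$. Then $\mathsf E=\beta(k,l)$. Among the $m$ quantizers of level $l$, either some difference pair is zero or all pairs are nonzero. By Lemma 3, the conditional probability that all of them satisfy the relation is at most

$$
m\exp\Big(-\frac{x_{1,t}^2}{4\sigma_l^2}\Big)+\Big(\frac5{\|w\|}\Big)^m\exp\Big(1-\frac{(px_{1,t}+qx_{2,t})^2}{4\|w\|^2\sigma_l^2}\Big).
$$

Take $\psi$ from Lemma 4, with $\Omega'=(Y_1,S_1,D_k)$ and $\sigma=\sigma_l$. Put

$$
\psi_1=\psi(1,0),\qquad\chi=m\log\|w\|+\psi(w/\|w\|),\qquad\Psi=J(Y_1D_k|S_1)+\beta(k,l).
$$

Multiply the conditional probability by the level-$k$ bound of Lemma 3(a), and apply (20). Since $m+e\,5^m\le3\cdot5^m$, expression (21) is at least

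$$
\Psi+\min\{\psi_1,\chi\}-\log(3\cdot5^m).
$$

It remains to show that

$$
b_1\le\Psi+\min\{\psi_1,\chi\}+2\zeta.\tag{22}
$$

Let $v=r_0(k)-r_0(l)\le\mathsf C_0$. The terms $b_1'(l,k)$, $b_1''(k,k)$, and $b_1''(l,l)$ give, respectively,

$$
b_1\le\Psi+\psi_1,\qquad b_1\le\Psi+v,\qquad b_1\le\Psi-v+\psi_1+\chi.\tag{23}
$$

For the last inequality, use $\beta(l,l)\le\beta(k,l)-v$ and

$$
\begin{aligned}
J(G_{2,l}|G_{1,l}\Omega')&\le\tfrac12\log\operatorname{Var}\big(G_{2,l}+\tfrac pqG_{1,l}\,\big|\,\Omega'\big)\\
&\le\log\|w\|+\psi(w/\|w\|)\le\chi.
\end{aligned}
$$

We also have

$$
\chi\ge(m-1)\log\|w\|+\psi(w).\tag{24}
$$

For every $m\ge1$, Lemma 4 and (24) imply $\psi_1\le\chi+\frac12\log\omega$. Averaging the last two inequalities of (23) then gives $b_1\le\Psi+\chi+\frac14\log\omega$. With the first inequality, this proves (22) for $\zeta=\frac18\log\omega$.

If $m\ge1+\kappa(\lambda,L)$, definition (2) gives

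$$
(m-1)\log\|w\|\ge\min\Big\{\mathsf C_0,\ \tfrac12\log\omega,\ \log^+\frac1{|q\lambda-p|}\Big\}.
$$

Lemma 4 and (24) now yield $\chi\ge\min\{\mathsf C_0,\psi_1\}$. The first two inequalities of (23) prove (22) with $\zeta=0$.

For receiver 2, exchange the users in (iii)–(v) while keeping the levels fixed. Since $\nu_2\le\nu_1$, Lemma 4 and (24) give $\chi\ge\psi_1$ for every $m$. The first inequality of (23) therefore suffices, with no loss $2\zeta$. This proves (17) and (18) for both receivers. ∎
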